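\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\T}{\intercal}
\newcommand{\red}{\sqsubseteq}
\DeclareMathOperator{\rank}{rank}

\title{Steepest Descent for Integer-Linear Programming:\\
From the Size of the Graver Basis to the Length of Its Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
De Loera, Hemmecke and Lee proved that discrete steepest descent solves an integer-linear program in at most as many augmentations as the Graver basis has elements. We give two bounds, each of which can be exponentially smaller. Suppose that there are $n$ variables, that the kernel of the matrix has dimension $r$, and that Graver elements have $1$-norm at most $L$. Then the number of augmentations is $O(nrL\log(2L))$, and for fixed $r$ it is also $O((n\log(2L))^r)$. Thus it is polynomial in $n$ for bounded subdeterminants, and polynomial in the encoding length of the matrix in fixed dimension. The first bound is optimal up to a factor $O(\log^2L)$, and a version depending on the costs is optimal up to a constant, over a wide range of parameters. For $N$-fold programs the worst case is $\Theta(N^2)$: the exponent no longer depends on the Graver complexity. The main tool is a harmonic-number estimate for the loss of steepness, which takes the place of linear-programming duality.

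\medskip\noindent
\emph{Key words:} augmentation, Graver basis, integer program, steepest descent, $N$-fold matrix.
\end{abstract}

\section{Introduction.}

We study augmentation algorithms for the integer-linear program (ILP)
\begin{equation}\label{ilp}
\min\{\,c^\T x : Ax=b,\ 0\le x\le u,\ x\in\Z^n\,\},
\end{equation}
with $A\in\Z^{d\times n}$, $b\in\Z^d$ and $c,u\in\Z^n$. A vector $z$ is \emph{applicable} at a feasible solution $x$ if $x+z$ is feasible. The \emph{steepness} of $z\ne0$ is $-c^\T z/\|z\|_1$. An augmentation algorithm repeatedly selects an applicable direction of negative cost and follows it as far as it can. The question is how often this must be done.

The rule of selecting a steepest direction comes from network flows. For maximum flows it is the shortest-path rule of Edmonds and Karp \cite{EK}, which Bland carried over to linear programs (LPs); see \cite{DHL} for the history. For minimum-cost flows it is the minimum-mean cycle-canceling algorithm of Goldberg and Tarjan \cite{GT}, whose worst case was determined by Radzik and Goldberg \cite{RG}. Karzanov and McCormick \cite{KM} extended that algorithm to continuous separable convex minimization. For general LPs, De Loera, Kafer and Sanit\`a \cite{DKS} gave a bound involving the lengths of the circuits and the initial optimality gap. Ekbatani, Natura and V\'egh \cite{ENV} then obtained the bound $O(n^2d\,\kappa\log(\kappa+n))$, where $\kappa$ is the largest absolute ratio of two nonzero entries of a circuit. Their analysis, like that of Goldberg and Tarjan, relies on the dual of the LP that defines a steepest direction.

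For ILPs, the directions are taken from the \emph{Graver basis} $\G(A)$ \cite{Graver}. Write $h\red z$ if $h_iz_i\ge0$ and $|h_i|\le|z_i|$ for all $i$. Then $\G(A)$ is the set of $\red$-minimal nonzero vectors in $\ker(A)\cap\Z^n$. We use two standard facts.
\begin{itemize}
\item Each $z\in\ker(A)\cap\Z^n$ is a sum of Graver elements $h\red z$, with repetitions allowed. The $1$-norms of the terms of such a \emph{sign-compatible representation} add up to $\|z\|_1$.
\item If $z$ is applicable at $x$, then so is each $h\in\ker(A)\cap\Z^n$ with $h\red z$.
\end{itemize}

De Loera, Hemmecke and Lee \cite{DHL} showed that steepest descent never uses a Graver element twice, and so ends within $|\G(A)|$ augmentations. This bound does not involve $b$, $c$ or $u$, and it gave the first strongly polynomial algorithm for $N$-fold ILPs. However, $|\G(A)|$ can be exponential in $n$ for a network matrix, and exponential in the encoding length of $A$ when $n=3$. Polynomial bounds are known for $0/1$ problems \cite{DKS}, where Deza and Pokutta \cite{DP} recently proved $O(n^2\log n)$. They are also known for other augmentation schemes \cite{HOW,KLO,Onn}. For steepest descent on general ILPs, we know of no earlier improvement on $|\G(A)|$.

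Two obstacles separate the ILP case from the LP case. There is no dual solution certifying that an integer direction is steepest. Moreover, a maximal integer step need not bring any variable to a bound.

\subsection{Our Contributions}

We sharpen both parts of the ILP theorem of \cite{DHL}, with the main improvement concerning steepest descent. The two rules are as follows. In both, ties are broken arbitrarily, and the algorithm stops when no applicable Graver element has negative cost, that is, at an optimum.

\begin{definition}[Discrete Dantzig Descent]
At $x_t$, select an applicable $g_t\in\G(A)$ with $-c^\T g_t$ largest. Put $x_{t+1}=x_t+\alpha_tg_t$, where $\alpha_t$ is the largest integer that keeps this point feasible.
\end{definition}

\begin{definition}[Discrete Steepest Descent]
At $x_t$, select an applicable $g_t\in\G(A)$ of largest steepness, and define $\alpha_t$ and $x_{t+1}$ in the same way.
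\end{definition}

Let $r=n-\rank(A)$, and let $\gamma$ be the largest entry of any feasible solution. Let $L(A)$ be the largest $1$-norm in $\G(A)$. Let $L$ be the largest $1$-norm of a Graver element that is applicable at some feasible solution, so that $L\le\min\{L(A),n\gamma\}$. We write $\log$ for the binary logarithm and $\ln$ for the natural one.

\begin{theorem}[Upper bounds]\label{main}
Let $x_0$ be a feasible solution of \eqref{ilp} that is not optimal.
\begin{enumerate}
\item[(a)] Discrete Dantzig descent reaches an optimum from $x_0$ within $4r^2\gamma\log(2L)$ augmentations.
\item[(b)] The number $T$ of discrete steepest-descent augmentations from $x_0$ to an optimum satisfies
\[
T\le nL\log\bigl(4L\|c\|_\infty\bigr)
\qquad\text{and}\qquad
T\le 6nr\min\{L,\gamma\}\log(2L).
\]
\item[(c)] The same number satisfies
\[
T<\sum_{k=0}^{r}\binom nk\bigl(2\lceil\log L\rceil+2\bigr)^k .
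\]
\end{enumerate}
\end{theorem}

Parts (b) and (c) are the principal results. With $L(A)$ in place of $L$, each yields a bound that depends on $A$ alone. Part (a) is a by-product. It removes the costs from the bound $(4n-4)\gamma\log(c^\T(x_0-x_{\min}))$ of \cite{DHL}, which could also be done, with a weaker outcome, by the method of Frank and Tardos \cite{FT}.

\begin{corollary}\label{subdet}
Let $\Delta\ge1$ bound the absolute values of the subdeterminants of $A$. For all $b$, $c$, $u$ and $x_0$, discrete steepest descent makes $O(nr^2d\,\Delta\log(2n\Delta))$ augmentations. For fixed $r$ it makes $O((n\log(2n\Delta))^r)$ augmentations, which is polynomial in the encoding length of $A$.
\end{corollary}

\begin{proof}
We recall the standard estimate $L(A)\le r(\rank(A)+1)\Delta$. By Carath\'eodory's theorem, a Graver element is a nonnegative combination of at most $r$ primitive integer circuits lying in its orthant. By $\red$-minimality no coefficient exceeds $1$. By Cramer's rule each circuit has $1$-norm at most $(\rank(A)+1)\Delta$. Now apply parts (b) and (c).
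\end{proof}

In fixed dimension an LP has only boundedly many circuits, and hence boundedly many steepest-descent augmentations \cite{DHL}. For ILPs, some dependence on $\log L$ in part (c) is unavoidable. Take $M=2^k-1$, $A=(1,1,-M)$, $b=0$, $c=(0,0,-1)$, $u=(M,kM,k)$ and $x_0=0$. The Graver basis consists of $\pm(1,-1,0)$ and $\pm(a,M-a,1)$ for $0\le a\le M$, and all its improving elements are equally steep. The choices $a=2^{k-1},\dots,2,1$ give a run of $k=\log L$ maximal augmentations. Here part (c) gives $O(k^2)$, while $|\G(A)|>2^{k+1}$.

Our second theorem shows that part (b) cannot be improved by much, however ties are broken.

\begin{theorem}[Lower bound]\label{lower}
Let $n,m,\Lambda$ be integers with $\Lambda\ge2^{10}$ and $1\le m\le n/(8\log\Lambda)$. There is an ILP \eqref{ilp} with $n$ variables, $L(A)\le\Lambda$ and $\|c\|_\infty\le4^m\Lambda$, together with a feasible solution from which every run of discrete steepest descent makes at least $2^{-11}mn\Lambda$ augmentations.
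\end{theorem}

Taking $m=\lfloor(\log C)/4\rfloor$ and $m=\lfloor n/(8\log\Lambda)\rfloor$, respectively, we get the following.

\begin{corollary}\label{tight}
Let $2^{10}\le\Lambda\le2^{n/8}$, and consider the ILPs with $n$ variables and $L(A)\le\Lambda$.
\begin{itemize}
\item If $\Lambda^2\le C\le2^{n/(2\log\Lambda)}$, the worst-case number of steepest-descent augmentations subject to $\|c\|_\infty\le C$ is $\Theta(n\Lambda\log C)$.
\item With unrestricted costs, it lies between $\Omega(n^2\Lambda/\log\Lambda)$ and $O(n^2\Lambda\log\Lambda)$.
\end{itemize}
\end{corollary}

It also follows that the LP bound of \cite{ENV} in terms of $\kappa$ is false for ILPs.

\begin{corollary}\label{kappa}
For every $\epsilon>0$ and $n\ge80$ there is an ILP with $2n$ variables, one equation and $\kappa\le1+\epsilon$, on which discrete steepest descent needs $2^{\Omega(n)}$ augmentations from a suitable starting point.
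\end{corollary}

\begin{proof}
The Graver elements applicable at $x$ are exactly the $\red$-minimal nonzero applicable vectors. So the possible runs depend on the feasible set and not on the equations describing it.

Apply Theorem \ref{lower} with $m=1$ and $\Lambda=2^{\lfloor n/8\rfloor}$. Add variables $0\le x'\le u$ of cost zero, with $x+x'=u$. This doubles the norms of all directions and leaves the runs unchanged. Append the redundant equation $\sum_i(x_i+x'_i)=\sum_iu_i$ as the last one. Now aggregate in the classical way: multiply the $j$-th equation by $M^j$ and sum. If the integer $M$ exceeds the absolute residual of every equation throughout the box, the feasible set is unchanged. As $M\to\infty$, the ratio of any two coefficients of the new equation tends to $1$, and so does $\kappa$.
\end{proof}

Lastly we turn to the $N$-fold matrices
\[
\begin{pmatrix}A_1&\cdots&A_1\\ A_2&&\\ &\ddots&\\ &&A_2\end{pmatrix},
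\]
with $N$ column blocks, called bricks. For these, the bound $|\G(A)|$ is $O(N^g)$, where $g$ is the Graver complexity of the two blocks. The concluding remarks of \cite{DHL} ask for a smaller exponent. Much faster strongly polynomial algorithms have since been obtained from relaxations and proximity \cite{KLO,CEHRW}, and we do not improve their running times. We determine the exponent for steepest descent itself.

\begin{theorem}[$N$-fold case]\label{nfold}
For fixed $A_1$ and $A_2$, discrete steepest descent solves every $N$-fold ILP in $O(N^2)$ augmentations from any feasible solution. For $A_1=(1,-1,0)$ and $A_2=(0,1,-1)$ there are instances on which every run makes exactly $N^2$ augmentations.
\end{theorem}

\section{Proofs}

Each theorem has its own subsection. We first limit the number of scales on which the cost or the steepness of a direction can lie. The lemma and its proof adapt a lemma of Goemans on $\{0,\pm1\}$-vectors, reported by Radzik \cite{Radzik}.

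\begin{lemma}\label{scales}
Consider the positive numbers $-c^\T v/\omega$, where $v\in\ker(A)\cap\Z^n$, $\|v\|_1\le L$ and $\omega\in\{1,\dots,L\}$. They can be covered by at most $2r\log(2L)$ disjoint intervals of the form $(\rho/2,\rho]$.
\end{lemma}

\begin{proof}
Choose the intervals greedily, letting $\rho_i=-c^\T v_i/\omega_i$ be the largest number not yet covered. This gives $\rho_1,\dots,\rho_q$ with $\rho_{i+1}\le\rho_i/2$. The polyhedron
\[
Q=\{\,y\in\R^n : (\omega_{i+1}v_i-2\omega_iv_{i+1})^\T y\ge0\ \ (1\le i<q),\quad v_q^\T y\ge1\,\}
\]
contains a positive multiple of $-c$. Its constraint vectors are integral, lie in $\ker(A)$, and have $1$-norm at most $3L^2$. A minimal face of $Q$ is therefore the solution set of $k\le r$ linearly independent constraints taken with equality. Since $0\notin Q$, the right-hand side of this system is a unit vector.

Take a solution $y$ supported on $k$ linearly independent columns of the system. By Cramer's rule, each nonzero entry of $y$ is, up to sign, a minor of order $k-1$ divided by a nonzero integer. Hence $\|y\|_\infty\le(3L^2)^{r-1}$, and
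\[
\frac{2^{q-1}}{L}\le2^{q-1}\frac{v_q^\T y}{\omega_q}\le\frac{v_1^\T y}{\omega_1}\le L(3L^2)^{r-1}.
\]
It follows that $2^q\le(2L)^{2r}$.
\end{proof}

\subsection{Proof of Theorem \ref{main}}

Let $x_0,\dots,x_T$ be the iterates of the rule under discussion, so that $x_T$ is optimal.

\subsubsection{Proof of part (a): Discrete Dantzig descent.}

Let $J$ be the complement of a column basis of $A$. Then $|J|=r$, and every Graver element has a nonzero entry in $J$. A sign-compatible representation of $x_T-x_t$ thus has at most $\sum_{j\in J}|(x_T-x_t)_j|\le r\gamma$ terms. All of them are applicable at $x_t$, so
\[
c^\T(x_t-x_T)\le r\gamma\,(-c^\T g_t).
\]
Fix an interval $(\rho/2,\rho]$ from Lemma \ref{scales}, and consider the augmentations for which $-c^\T g_t$ lies in it. Before the first of them the optimality gap is at most $r\gamma\rho$, and each of them reduces the gap by more than $\rho/2$. So there are at most $2r\gamma$ of them. Summing over the intervals proves (a). \qed

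\subsubsection{Proof of part (b): Discrete steepest descent.}

For feasible $x$, let $\mu(x)$ be the largest steepness of an applicable Graver element, with $\mu(x)=0$ if $x$ is optimal. Write $\mu_t=\mu(x_t)$. The next lemma is essentially contained in \cite{DHL}.

\begin{lemma}\label{basic}
Every $z$ applicable at $x$ satisfies
\begin{equation}\label{steep}
-c^\T z\le\mu(x)\|z\|_1 .
\end{equation}
If $v$ is applicable at $x$ and has steepness $\mu(x)>0$, then $\mu(x+v)\le\mu(x)$.
\end{lemma}

\begin{proof}
For \eqref{steep}, sum over a sign-compatible representation of $z$. If $z$ is applicable at $x+v$, then $v+z$ is applicable at $x$. So \eqref{steep} gives $-c^\T z\le\mu(x)(\|v+z\|_1-\|v\|_1)\le\mu(x)\|z\|_1$.
\end{proof}

Split augmentation $t$ into $\alpha_t$ \emph{unit moves} $y\mapsto y+g_t$. At the starting point $y$ of each of them $g_t$ is applicable, so $\mu(y)\ge\mu_t$. By induction, Lemma \ref{basic} gives $\mu(y)=\mu_t$. Thus every unit move is steepest at its own starting point, and $\mu_0\ge\mu_1\ge\dots\ge\mu_T=0$.

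It is shown in \cite{DHL} that the steepness drops strictly when the sign pattern changes. The following lemma measures the drop. Let $H_K=1+\frac12+\dots+\frac1K$ and $H_0=0$.

\begin{lemma}\label{harmonic}
Let $0\le s<t<T$.
\begin{enumerate}
\item[(i)] If $g_s$ and $g_t$ have strictly opposite signs in some coordinate, then $\ln(\mu_s/\mu_t)\ge2/L$.
\item[(ii)] If $x_s+g_t$ violates one of the bounds $0\le x\le u$ by $K\ge1$, then $\ln(\mu_s/\mu_t)\ge2H_K/L$.
\end{enumerate}
\end{lemma}

\begin{proof}
Define the \emph{cancellation} between integer vectors $v$ and $z$ as
\[
\chi(v,z)=\sum_{i:\,v_iz_i<0}\min\{|v_i|,|z_i|\},
\qquad\text{so that}\qquad
\|v+z\|_1=\|v\|_1+\|z\|_1-2\chi(v,z).
\]
We scan the unit moves between $x_s$ and $x_t$ backwards in time, maintaining a vector $z$ that is applicable at the point reached. We begin at $x_t$ with $z=g_t$. Suppose that the move $y\mapsto y+v$ is scanned next, so that $y+v+z$ is feasible.
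\begin{itemize}
\item If $\chi(v,z)>0$, we \emph{keep} the move and replace $z$ by $v+z$, which is applicable at $y$.
\item If $\chi(v,z)=0$, we leave $z$ unchanged. It is applicable at $y$ because $z\red v+z$.
\end{itemize}

Put $w_0=g_t$, and let $w_1,\dots,w_m$ be the directions of the kept moves in the order of the scan. Let $\nu_j$ be the steepness of $w_j$. Then $\mu_t=\nu_0\le\nu_1\le\dots\le\nu_m\le\mu_s$. Put
\[
z_j=w_0+\dots+w_j,\qquad K_j=\sum_{l=1}^j\chi(w_l,z_{l-1})\ \ge j .
\]
The vector $z_j$ is applicable at the starting point of the $j$-th kept move, where $\mu$ has the value $\nu_j$. By \eqref{steep},
\[
\sum_{l=0}^j\nu_l\|w_l\|_1=-c^\T z_j\le\nu_j\|z_j\|_1=\nu_j\Bigl(\sum_{l=0}^j\|w_l\|_1-2K_j\Bigr).
\]
Set $\delta_j=\frac L2\ln(\nu_j/\nu_0)$. Rearranging, and using $0\le1-\theta\le\ln(1/\theta)$ for $0<\theta\le1$, we obtain
\begin{equation}\label{rec}
K_j\le\frac12\sum_{l=0}^{j-1}\|w_l\|_1\Bigl(1-\frac{\nu_l}{\nu_j}\Bigr)\le\sum_{l=0}^{j-1}(\delta_j-\delta_l).
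\end{equation}

We claim that $\delta_j\ge H_{K_j}$ for all $j$. This holds for $j=0$. If it holds for all $l<j$, then $\delta_l\ge H_l$ for these $l$. From \eqref{rec} and the identity $\sum_{l=0}^{j-1}H_l=jH_j-j$ we get
\[
\delta_j\ge H_j+\frac{K_j-j}{j}\ge H_{K_j},
\]
which proves the claim. In particular, $\ln(\mu_s/\mu_t)\ge2H_{K_m}/L$.

In case (i) at least one move is kept. Indeed, the last move scanned has direction $g_s$, and if no move was kept before it, then it is compared with $z=g_t$. Hence $K_m\ge1$.

In case (ii), suppose that $(x_s+g_t)_i=u_i+K$; a lower bound is treated symmetrically. The $i$-th entry of $z_0$ equals $u_i-(x_s)_i+K$. The positive part of the $i$-th entry of $z_m$ is at most $u_i-(x_s)_i$, because $z_m$ is applicable at $x_s$. Passing from $z_{l-1}$ to $z_l$ lowers this positive part by at most $\chi(w_l,z_{l-1})$. Hence $K_m\ge K$.
\end{proof}

In words, making $K$ units of room for a later direction reduces the steepness by a factor of at least $K^{2/L}$. This matches the fact that $K$ units of room can be used up in about $\log K$ maximal augmentations, as in the example after Corollary \ref{subdet}. The next lemma charges the second effect to the first.

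\begin{lemma}\label{count}
For $0\le p\le p'<T$,
\[
p'-p+1\le2n\log(2L)+nL\log(\mu_p/\mu_{p'}).
\]
\end{lemma}

\begin{proof}
Fix one of the $2n$ bounds. For $x_i\ge0$ put $\sigma(x)=x_i$ and $a(g)=-g_i$. For $x_i\le u_i$ put $\sigma(x)=u_i-x_i$ and $a(g)=g_i$. Thus $\sigma$ is the slack of the bound, and $\sigma(x+g)=\sigma(x)-a(g)$. Say that the bound \emph{blocks} augmentation $t$ if
\[
\phi_t:=\sigma(x_{t+1})+1\le a(g_t).
\]
In that case $1\le\phi_t\le L$. Since $\alpha_t$ is maximal, every augmentation is blocked by some bound.

We show that if the fixed bound blocks augmentations $s<t$, then
\begin{equation}\label{pot}
\log\phi_t\le\log\phi_s-1+\frac L2\log\frac{\mu_s}{\mu_t}.
\end{equation}

First suppose that $a(g_q)\ge0$ for all $s<q<t$. Then $\sigma(x_t)\le\sigma(x_{s+1})$, and so
\[
2\phi_t\le\phi_t+a(g_t)=\sigma(x_t)+1\le\phi_s .
\]
This implies \eqref{pot}.

Otherwise, let $q$ be the first index with $s<q<t$ and $a(g_q)<0$. Then $\sigma(x_q)\le\phi_s-1$. Since $a(g_s)>0$, Lemma \ref{harmonic}(i) gives
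\[
\frac L2\log\frac{\mu_s}{\mu_q}\ge\frac1{\ln2}>1 .
\]
Put $K=\max\{1,\,a(g_t)-\sigma(x_q)\}$. Then
\[
\frac L2\log\frac{\mu_q}{\mu_t}\ge\log K .
\]
This is trivial for $K=1$. For $K>1$ the point $x_q+g_t$ violates the bound by $K$, and we use Lemma \ref{harmonic}(ii) with $H_K\ge\ln K$. Finally,
\[
\phi_t\le a(g_t)\le\sigma(x_q)+K\le\phi_s-1+K\le K\phi_s .
\]
The last three displays together give \eqref{pot}.

Now suppose that the bound blocks $h\ge1$ of the augmentations $p,\dots,p'$. Sum \eqref{pot} over consecutive blocked augmentations, and use $0\le\log\phi\le\log L$ at the two ends. We obtain
\[
h-1\le\log L+\frac L2\log(\mu_p/\mu_{p'}).
\]
Summing over the $2n$ bounds completes the proof.
\end{proof}

We can now prove (b). We have $\mu_0\le\|c\|_\infty$, and $\mu_{T-1}\ge1/L$ because $c$ is integral. Also $\log(2L)\le L$ for every positive integer $L$. So Lemma \ref{count} gives
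\[
T\le2nL+nL\log(L\|c\|_\infty)=nL\log(4L\|c\|_\infty).
\]

For the second bound, fix an interval $(\rho/2,\rho]$ from Lemma \ref{scales}. The augmentations with $\mu_t$ in this interval are consecutive, so by Lemma \ref{count} there are at most $3nL$ of them. There are also at most $2n\gamma$ of them. Indeed, by \eqref{steep} the optimality gap before the first one is at most $\rho n\gamma$, and each one reduces the gap by more than $\rho/2$. Multiplying $3n\min\{L,\gamma\}$ by the number of intervals gives the claim. \qed

\subsubsection{Proof of part (c): Discrete steepest descent in small dimension.}

We divide the box into dyadic cells and show that no cell contains two iterates. Cells of this kind, together with a reflection argument, were used by Hayes and Larman \cite{HL} and by Cook, Hartmann, Kannan and McDiarmid \cite{CHKM} to count vertices of integer hulls. Our iterates need not be vertices, and we truncate the subdivision in order to remove the dependence on $b$ and $u$.

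Let $\lambda=\lceil\log L\rceil$. Partition the possible values of a slack into the classes
\[
\{0\},\quad[1,2),\quad[2,4),\quad\dots,\quad[2^{\lambda-1},2^\lambda),\quad[2^\lambda,\infty).
\]
The \emph{type} of a feasible solution is the list of the classes of its $2n$ slacks.

\begin{lemma}\label{types}
The points $x_0,\dots,x_T$ have pairwise different types.
\end{lemma}

\begin{proof}
Suppose that $x_s$ and $x_t$ have the same type, where $s<t$, and put $z=x_t-x_s$. We first show that every Graver element $h\red z$ is applicable at $x_t$. Such an $h$ is applicable at $x_s$, so $\|h\|_1\le L$. Fix a bound, with $\sigma$ and $a$ as in the proof of Lemma \ref{count}. We need $a(h)\le\sigma(x_t)$, and may assume that $a(h)>0$. Then
\[
0<a(h)\le a(z)=\sigma(x_s)-\sigma(x_t),
\]
so the common class of the two slacks is not $\{0\}$. If it is the last class, then $a(h)\le L\le\sigma(x_t)$. Otherwise $\sigma(x_s)<2\sigma(x_t)$, and again $a(h)\le\sigma(x_t)$.

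Summing over a sign-compatible representation of $z$ now gives $-c^\T z\le\mu_t\|z\|_1$. Therefore
\[
\mu_{t-1}\sum_{q=s}^{t-1}\alpha_q\|g_q\|_1\le\sum_{q=s}^{t-1}\mu_q\alpha_q\|g_q\|_1=-c^\T z\le\mu_{t-1}\|z\|_1 .
\]
Since $\mu_{t-1}>0$, the triangle inequality for $z=\sum_q\alpha_qg_q$ holds with equality. So this sum has no cancellation in any coordinate, and $g_{t-1}\red z$. By the first paragraph, $g_{t-1}$ is applicable at $x_t$. This is impossible, because $\alpha_{t-1}$ was maximal.
\end{proof}

It remains to count types. The type of $x$ is determined by its position relative to the hyperplanes $\sigma(x)=2^j-\frac12$, for $0\le j\le\lambda$ and all $2n$ bounds. None of these contains an integer point. In the $r$-dimensional affine space $Ax=b$ they form at most $n$ families, each of at most $M=2\lambda+2$ parallel hyperplanes.

Let $R(n,r)$ be the largest number of regions of such an arrangement. A hyperplane of the last family is cut by the other families into at most $R(n-1,r-1)$ pieces, so it creates at most that many new regions. Thus
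\[
R(n,r)\le R(n-1,r)+M\,R(n-1,r-1),\qquad R(0,r)=R(n,0)=1 .
\]
By induction $R(n,r)\le\sum_{k=0}^r\binom nkM^k$. Lemma \ref{types} gives $T+1\le R(n,r)$, which proves (c). \qed

\subsection{Proof of Theorem \ref{lower}}

We use a variant of Zadeh's network \cite{Zadeh}, in which the flow across a central pair of nodes reverses exponentially often. We attach $m$ copies, with costs on different scales, to one bundle of unit-capacity arcs. Every reversal then takes as many augmentations as the bundle has arcs.

\subsubsection{The instance.}

Put
\[
k=\lfloor\log\Lambda\rfloor-9\ge1,\qquad W=2^{k+7},\qquad B=n-m(4k+2)\ge n/2,\qquad\beta_i=2^{i+3}-2i-6 .
\]
Then $\beta_0=2$, $\beta_i=2\beta_{i-1}+2i+2$, and $2\sum_{i=1}^k\beta_i<W/4$.

The network has two \emph{hubs} $s_0$ and $t_0$. They are joined by a \emph{bundle} of $B$ arcs $s_0\to t_0$ of capacity $1$ and cost $0$. There are $m$ \emph{ladders}, which share only the hubs. A ladder has further nodes $s_i,t_i$ for $1\le i\le k$, and the following arcs:
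\begin{center}
\begin{tabular}{llcc}
 & arcs & capacity & cost\\ \hline
straight, level $i$ & $s_i\to s_{i-1}$ and $t_{i-1}\to t_i$ & $2^{i-1}B$ & $0$\\
crossed, level $i$ & $s_i\to t_{i-1}$ and $s_{i-1}\to t_i$ & $2^{i-1}B$ & $\beta_i$\\
return & $t_k\to s_k$ & $2^kB$ & $-3W/4$
\end{tabular}
\end{center}
In the $j$-th ladder all costs are multiplied by $4^{m-j}$.

The ILP asks for an integer circulation of minimum cost, and we start from the zero circulation. For each return arc $e$ we add a variable $x'_e$ of cost zero, with the equation $x'_e=(W-1)x_e$ and the upper bound $(W-1)2^kB$. There are $n$ variables in all, and $\|c\|_\infty\le4^m\Lambda$.

Give return arcs \emph{length} $W$ and all other arcs length $1$. The added variables do not affect the order $\red$. So the Graver elements are the signed incidence vectors of the simple cycles of the underlying undirected multigraph, and the $1$-norm of such an element is the length of its cycle. It is applicable exactly when the cycle is a directed cycle of the residual network. A simple cycle uses arcs of at most two ladders, so it has at most $4k+2$ arcs, of which at most two are return arcs. Hence $L(A)\le2W+4k\le4W\le\Lambda$.

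\subsubsection{The run.}

For an integer $0\le F\le2^kB$, define \emph{state $F$} of a ladder as follows. The return arc carries $f_k=F$. For $i=k,\dots,1$, put
\[
p_i=\min\{f_i,2^{i-1}B\},\qquad q_i=f_i-p_i,\qquad f_{i-1}=p_i-q_i\in[0,2^{i-1}B].
\]
Each straight arc of level $i$ carries $p_i$, and each crossed arc carries $q_i$. Together with $f_0$ full bundle arcs, this is a circulation. In state $0$ the ladder is \emph{empty}. In state $2^kB$ it is \emph{finished}: the return arc and the arcs of level $k$ are full, and all its other arcs are empty. In both of these states $f_0=0$.

\begin{lemma}\label{step}
Suppose that ladders $1,\dots,j-1$ are finished, that ladder $j$ is in state $F<2^kB$, and that the later ladders are empty. Then every steepest-descent augmentation takes ladder $j$ to state $F+1$ and leaves the other ladders unchanged.
\end{lemma}

\begin{proof}
Divide all costs by $4^{m-j}$. When $F$ increases by $1$, each $f_i$ changes by some $\epsilon_i\in\{-1,1\}$. Each level $i\ge1$ of ladder $j$ is of one of two kinds:
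\begin{itemize}
\item \emph{straight}: $p_i$ changes by $\epsilon_i$, and the crossed arcs are empty before and after;
\item \emph{crossed}: $q_i$ changes by $\epsilon_i$, and the straight arcs are full before and after.
\end{itemize}
At each level, the two arcs whose flow changes match $\{s_i,t_i\}$ to $\{s_{i-1},t_{i-1}\}$. With the return arc, these arcs form a path between the hubs. By flow conservation it is a directed residual path. Closing it with any bundle arc whose flow can change by $\epsilon_0$ gives an \emph{intended cycle}. Such an arc exists because $0\le f_0+\epsilon_0\le B$.

An intended cycle has length $W+2k+1\le3W/2$, and its cost lies strictly between $-W$ and $-W/2$. So the intended cycles have a common steepness $\mu$ with $1/3<\mu<1$. Their maximal step size is $1$, because bundle arcs have capacity $1$. It suffices to show that all other simple residual cycles are less steep.

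Define $y_0=\epsilon_0\mu/2$ and
\[
y_i=\begin{cases}y_{i-1}+\epsilon_i\mu&\text{if level $i$ is straight,}\\
\beta_i-y_{i-1}+\epsilon_i\mu&\text{if level $i$ is crossed.}\end{cases}
\]
We claim that
\begin{equation}\label{ybounds}
-(i+1)\le y_i\le\beta_i+i+1\quad(i\ge0),\qquad\beta_i>2y_{i-1}\quad(i\ge1).
\end{equation}
The bounds on $y_0$ are clear. The bounds on $y_{i-1}$ give $\beta_i-2y_{i-1}\ge\beta_i-2\beta_{i-1}-2i=2$. Therefore $y_{i-1}-1\le y_i\le\beta_i-y_{i-1}+1$, and the bounds on $y_i$ follow.

Put $\pi(t_i)=y_i$ and $\pi(s_i)=-y_i$ on the hubs and on ladder $j$, and $\pi=0$ elsewhere. Give a residual arc $v\to w$ the \emph{weight}
\[
\text{cost}+\mu\cdot\text{length}+\pi(v)-\pi(w),
\]
where reversing an arc negates its cost and preserves its length. A cycle is less steep than $\mu$ exactly when its weight is positive.

\emph{The bundle and ladder $j$.} Consider a bundle arc (with $i=0$), or an arc of level $i$ whose flow changes. By the definition of $y_i$, its weight is $\mu-\epsilon_i\mu$ forwards and $\mu+\epsilon_i\mu$ backwards. This is zero in the intended direction and positive in the other. An intended cycle has weight zero, so the return arc has weight zero forwards and $2\mu W$ backwards.

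At a straight level, the crossed arcs are residual only forwards, with weight
\[
\beta_i+\mu-y_i-y_{i-1}=\beta_i-2y_{i-1}+(1-\epsilon_i)\mu .
\]
At a crossed level, the straight arcs are residual only backwards, with weight
\[
\mu+y_i-y_{i-1}=\beta_i-2y_{i-1}+(1+\epsilon_i)\mu .
\]
Both are positive by \eqref{ybounds}. So in this part of the network all residual weights are nonnegative, and the only cycles of weight zero are the intended ones.

\emph{The other ladders.} Cut a simple residual cycle at the hubs, and consider a piece that lies in a ladder other than $j$. It is either the whole cycle or a path between the hubs, and it has at least two arcs. The potentials contribute at least $-2|y_0|=-\mu$ to its weight. We show that its cost plus $\mu$ times its length is at least $2\mu$, so that its weight is positive. This is clear if its cost is nonnegative.

In an empty ladder, a piece of negative cost contains the return arc. Its length is then at least $W+2$, and its cost is at least $-3W/16>-\mu W$, as required.

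In a finished ladder, the only residual arcs of negative cost are the two reversed crossed arcs of level $k$. One enters $s_k$ and the other leaves $t_k$. The reversed return arc is the only residual arc leaving $s_k$, and the only one entering $t_k$. So a piece that uses either negative arc also uses the reversed return arc. Its cost is then positive, because $3W/4>2\beta_k$.

Thus every simple residual cycle other than the intended ones has positive weight.
\end{proof}

By Lemma \ref{step}, every run takes the $m$ ladders, one after another, through all of their states. It therefore makes at least $m2^kB\ge m\cdot2^{-10}\Lambda\cdot n/2$ augmentations. \qed

\subsection{Proof of Theorem \ref{nfold}}

For fixed $A_1$ and $A_2$ there is a constant $g$ such that, for all $N$, each Graver element of the $N$-fold matrix has at most $g$ nonzero bricks \cite{SS,HS}. Deleting its zero bricks leaves a Graver element of the $N'$-fold matrix for some $N'\le g$. Hence $L$ is bounded independently of $N$. Since $r\le n=O(N)$, Theorem \ref{main}(b) gives $O(N^2)$ augmentations.

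For the lower bound, call the variables of the $i$-th brick $p_i,q_i,q'_i$. The equations say that $q'_i=q_i$ and that $\sum_i(p_i-q_i)$ is constant. Impose $0\le p_i\le1$ and $0\le q_i,q'_i\le N$, and minimize $\sum_i(-1)^i4^{N-i}q_i$. Thus the objective prefers $q_i=N$ for odd $i$ and $q_i=0$ for even $i$. Start with $p=0$ and with each $q_i$ at its other bound, and choose $b$ accordingly. A Graver element changes exactly two of the variables $p_1,\dots,p_N,q_1,\dots,q_N$, each by one unit. A changed $p_i$ contributes $1$ to its norm, and a changed $q_i$ contributes $2$.

Suppose that $q_1,\dots,q_{i-1}$ are at their preferred bounds, that $q_i$ has moved by $j<N$ units, and that the later $q$'s have not moved. Then $\sum_lp_l$ equals $j$ for odd $i$ and $N-j$ for even $i$. So $q_i$ can move one more unit together with some $p_l$. With $\rho=4^{N-i}$, this direction has steepness $\rho/3$ and maximal step size $1$.

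No direction that changes an earlier $q$ is improving, since it loses at least $4\rho$ and gains at most $\rho$. A direction that changes two of $q_i,\dots,q_N$ has steepness at most $5\rho/16$. One that changes a later $q$ and a $p$ has steepness at most $\rho/12$. Both values are less than $\rho/3$. Hence each augmentation moves the first unfinished $q_i$ by one unit, and the optimum is reached after exactly $N^2$ augmentations. \qed

\section{Concluding remarks}

The number of steepest-descent augmentations is governed by the length of the Graver elements, and any estimate of that length now bounds it. For example, Eisenbrand, Hunkenschr\"oder and Klein \cite{EHK} proved that $L(A)\le(2da+1)^d$ when the entries of $A$ are at most $a$ in absolute value. For fixed $d$ and $a$, Theorem \ref{main} therefore gives $O(n^2)$ augmentations. Our bounds count augmentations and not the work of finding a direction. In particular, Corollary \ref{subdet} does not give a polynomial-time algorithm for ILPs with bounded subdeterminants.

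We leave three questions open. First, for unrestricted costs a factor of order $\log^2\Lambda$ remains between the two bounds of Corollary \ref{tight}. Second, in fixed dimension we have only placed the worst case between $\log L$ and $O(\log^rL)$, and we do not know whether the exponent must grow with $r$. Third, Lemma \ref{harmonic} uses exact steepness, and it would be useful to know how much error in the choice of directions it can tolerate.

\end{document}
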